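\documentclass[11pt]{amsart}
\usepackage{times}
\usepackage{hyperref}
\usepackage{a4wide}

\title{A Fibonacci threshold for the generalized Hamming distances of binary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defi}{Definition}[section]
\newtheorem{definition}[defi]{Definition}
\newtheorem{proposition}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{corollary}[defi]{Corollary}
\newtheorem{remark}[defi]{Remark}
\newtheorem{lemma}[defi]{Lemma}

\newcommand{\F}{{\mathbb{F}}}

\begin{document}

\begin{abstract}
Fix $m\geq 3$ and $L\geq 1$, and let the length $n$ grow. We prove that
binary codes of redundancy $o(\log n)$ in which any $L+1$ words have
generalized Hamming distance at least $m$ exist if and only if $L$ is at
least the Fibonacci number $F_m$. The codes are explicit and are defined by
quadratic equations. For linear codes the threshold is $2^{m-2}$.
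\end{abstract}

\maketitle

\section{Introduction}

Let $H_n:=\F_2^n$, and call $n-\log|C|$ the {\em redundancy} of a code
$C\subset H_n$; logarithms are in base $2$. For a fixed minimum distance, the
order of growth of the smallest possible redundancy has long been known. One
bit is enough for distance $2$. For every larger distance, the Hamming bound
and the BCH codes show that the order is $\log n$.

The same question can be asked of the generalized Hamming distances, which
Cohen, Litsyn and Z\'emor \cite{CLZ} derived from the generalized weights of
linear codes \cite{W}. The generalized distance of several words is the number
of coordinates on which they do not all agree. Following Bachoc and Z\'emor
\cite{BZ}, we write $A_L(n,d,m)$ for the largest size of a code in which any
$L+1$ distinct words have generalized distance at least $m$. Such a code
corrects $m-1$ erasures with a list of size $L$, see \cite{Gu}. Besides
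semidefinite programming bounds for $L=2$ and small lengths, one finds in
\cite[Section 5]{BZ} the Singleton and Hamming type bounds
\begin{equation}\label{classical}
A_L(n,d,m)\leq L\,2^{n-m+1},\qquad
A_L(n,d,m)\leq L\,2^n\Big/\sum_{0\leq i<m/(L+1)}\binom{n}{i}.
\end{equation}
The second one forces a logarithmic redundancy when $L\leq m-2$. For longer
lists, neither of them excludes a bounded redundancy. How long must the list be
for the logarithmic cost to disappear?

Partial answers come from extremal combinatorics, where these codes appear as
subsets of the cube with few points in every subcube of a given dimension; see
Alon \cite{Al} for the correspondence. Let $\mu(k)$ be the smallest list size
with which $k$ erasures can be corrected at bounded redundancy. Johnson and
Talbot \cite{JT} proved a lower bound on $\mu(k)$ of order $3^{k/3}$ and the
upper bound $\binom{k}{\lfloor k/2\rfloor}$, and asked whether the latter is
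the true value. Ellis, Ivan and Leader \cite{EIL} showed that it is not when
$k\geq 4$, and that $\mu(4)=5$. Related densities have since been improved in
\cite{Al}, \cite{Fe}, \cite{Pe}. The bounds just quoted leave a gap between
the growth rates $3^{1/3}=1.442\ldots$ and $2$.

Our purpose is to answer the above question exactly. Let $F_1=F_2=1$ and
$F_{j+1}=F_j+F_{j-1}$. We prove that, for $n\geq m\geq 3$,
\begin{align}
A_L(n,d,m)&< 4\cdot 2^n\, n^{-1/F_{m-2}}
&&\text{if } L<F_m,\label{main upper}\\
A_L(n,d,m)&\geq 2^{\,n-O\left(m^3(\log n)^{1-1/(m-2)}\log\log n\right)}
&&\text{if } L\geq F_m.\label{main lower}
\end{align}
Hence, {\em for fixed $m\geq 3$ and $L$, redundancy $o(\log n)$ is possible if
and only if $L\geq F_m$}. For example, ten erasures can be corrected with a
list of size $89$ at redundancy $o(\log n)$, while a list of size $88$ requires
a redundancy of order $\log n$. A linear code of redundancy $o(\log n)$ needs a
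list of size $512$. For systematic codes we obtain a classification of all the
pairs $(L,m)$ with $m\geq 3$ into three regimes: the optimal redundancy is
logarithmic, or unbounded but sublogarithmic, or bounded.

Inequality \eqref{main upper} gives $\mu(k)\geq F_{k+1}$, which raises the
growth rate in the lower bound of \cite{JT} to the golden ratio
$1.618\ldots$ Together, the two inequalities solve the version of the problem
of Johnson and Talbot in which positive density is relaxed to density
$n^{-o(1)}$. They do not determine $\mu(k)$ itself: we obtain $\mu(5)=8$, and
the cases $k\geq 6$ are left open.

The upper bound is a repeated application of the Cauchy--Schwarz inequality, in
the tradition of \cite{Er} and \cite{JT}. The main point is the construction.
We colour the pairs of coordinates with $n^{o(1)}$ colours, so that in every
small set of coordinates some colour occurs exactly once, and we use the
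colours as the coefficients of quadratic checks. The unerased symbols only
affect the terms of lower degree of these checks, a feature already used by
Pudl\'ak, R\"odl and Sales \cite[Proposition 5.2]{PRS} in a Ramsey problem. A
colour that occurs once then puts a monomial $X_vX_w$ into a certain ideal, and
this monomial produces the Fibonacci recurrence.

Section \ref{faces} sets the notation and treats the linear case. Section
\ref{upper} proves \eqref{main upper}. The colouring is built in Section
\ref{colouring}, and the codes in Section \ref{codes}, where
\eqref{main lower} is proved. Section \ref{threshold} draws the consequences,
and Section \ref{small} deals with small distances.

\section{Generalized distances and faces of $H_n$}\label{faces}

\begin{definition}
For a code $C\subset H_n$, let $d_L(C)$ be the smallest generalized distance of
$L+1$ pairwise distinct words of $C$, with $d_L(C)=\infty$ if $|C|\leq L$.
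A $k$-face of $H_n$ is a set of $2^k$ words obtained by letting $k$ coordinates
vary and fixing the others. The $k$ coordinates are called free.
\end{definition}

\begin{proposition}\label{prop faces}
Let $k\leq n$. Then $d_L(C)\geq k+1$ if and only if every $k$-face contains at
most $L$ words of $C$.
\end{proposition}

\begin{proof}
The generalized distance of a set of words is the dimension of the smallest
face containing it.
\end{proof}

From now on $k$ denotes the dimension of a face, that is, a number of erasures.
It corresponds to the distance $m=k+1$.

\begin{proposition}\label{prop linear}
Let $1\leq k\leq n$.
\begin{enumerate}
\item[(i)] The even weight code has $2^{k-1}$ words in every $k$-face.
\item[(ii)] A linear code of redundancy at most $\log(n/k)$ has at least
$2^{k-1}$ words in some $k$-face.
\end{enumerate}
\end{proposition}

\begin{proof}
Assertion (i) is clear. In (ii), a parity check matrix of full rank has at most
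$n/k$ different columns, so $k$ of its columns are equal. Every word of even
weight supported on these $k$ coordinates belongs to the code.
\end{proof}

\section{An upper bound for $A_L(n,d,m)$}\label{upper}

We show that every sufficiently dense code contains a copy of the following
configuration.

\begin{definition}
Let $P_k\subset \F_2^k$ be the set of words of length $k$ that are
concatenations of the blocks $1$ and $00$.
\end{definition}

Thus $P_0$ consists of the empty word, $P_1=\{1\}$, $P_2=\{00,11\}$ and
$P_3=\{100,001,111\}$. For $k\geq 2$,
\begin{equation}\label{rec P}
P_k=(P_{k-2}\times\{00\})\cup(P_{k-1}\times\{1\}),
\end{equation}
whence $|P_k|=F_{k+1}$.

Let us fix a nonempty code $C\subset H_n$. A {\em $k$-frame} is a tuple
$(x;i_1,\dots,i_k)$, where $x\in H_n$ and $i_1,\dots,i_k$ are distinct
coordinates. It defines the bijection
\begin{equation*}
u\mapsto x+u_1e_{i_1}+\dots+u_ke_{i_k}
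\end{equation*}
from $\F_2^k$ onto a $k$-face, the $e_i$ being the unit vectors. For
$P\subset\F_2^k$, let $N(P)$ be the number of $k$-frames that map $P$ into $C$.
This number does not change when $P$ is translated.

\begin{lemma}\label{lem split}
Let $A,B\subset\F_2^{k-1}$ with $N(A)>0$, and let
\begin{equation*}
P:=(A\times\{0\})\cup(B\times\{1\}),\qquad
P':=(A\times\{00\})\cup(B\times\{10,01\}).
\end{equation*}
Then $N(P')\geq N(P)^2/N(A)-N(P)$.
\end{lemma}

\begin{proof}
For each of the $N(A)$ frames $f$ that map $A$ into $C$, let $D_f$ be the number
of new coordinates $i$ such that the $k$-frame $(f,i)$ maps $B\times\{1\}$ into
$C$. Then $N(P)=\sum_f D_f$ and $N(P')=\sum_f D_f(D_f-1)$. We conclude with the
Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{th upper}
If $n\geq m\geq 3$ and $L<F_m$, then
\begin{equation*}
A_L(n,d,m)<4\cdot 2^n\,n^{-1/F_{m-2}}.
\end{equation*}
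\end{theorem}

\begin{proof}
Let $k:=m-1$ and $\eta:=|C|/2^{n+2}$, and assume that
$\eta\geq n^{-1/F_{k-1}}$. Since $\eta<1$, we have
\begin{equation}\label{eta}
\eta^{F_j}\geq 1/n\qquad\text{for } 1\leq j\leq k-1.
\end{equation}
Let $N_j:=N(P_j)$. It is enough to prove $N_k>0$, for then some $k$-face
contains $F_m>L$ words of $C$.

For $j\geq 1$ we can write $P_j=(A\times\{0\})\cup(P_{j-1}\times\{1\})$, where
$A=\emptyset$ if $j=1$ and $A=P_{j-2}\times\{0\}$ otherwise. The corresponding
set $P'$ of Lemma \ref{lem split} is
\begin{equation*}
(P_j\times\{0\})\cup(P_{j-1}\times\{01\}).
\end{equation*}
By \eqref{rec P}, it becomes $P_{j+1}$ when its last coordinate is flipped.
Moreover $N(A)=2^n$ if $j=1$, and $N(A)\leq nN_{j-2}$ if $j\geq 2$.

Let $\rho_j:=N_j/(nN_{j-1})$. From $N_0=|C|$ and $N_1=n|C|$ we get $\rho_1=1$.
As long as $N_j>0$, the lemma gives
\begin{equation*}
\rho_2\geq 4\eta-\frac1n,\qquad
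\rho_{j+1}\geq \rho_j\rho_{j-1}-\frac1n\quad(j\geq 2).
\end{equation*}
We claim that $\rho_j\geq 2\eta^{F_{j-1}}$ for $2\leq j\leq k$. Indeed
\eqref{eta} shows that $\rho_2\geq 3\eta$, then that $\rho_3\geq 2\eta$, and
inductively, for $3\leq j\leq k-1$, that
\begin{equation*}
\rho_{j+1}\geq 4\eta^{F_{j-1}+F_{j-2}}-\frac1n\geq 2\eta^{F_j}.
\end{equation*}
In particular $N_k>0$.
\end{proof}

\section{Colourings with a unique colour in every small set}\label{colouring}

\begin{definition}
A colouring of the unordered pairs of an $n$-element set is $k$-isolating if,
in every subset $V$ with $2\leq|V|\leq k$, some colour is carried by exactly
one pair of elements of $V$.
\end{definition}

We need such colourings with $n^{o(1)}$ colours. Yip \cite{Y} conjectured that
$n^{o(1)}$ colours are enough to have a uniquely coloured edge in every clique
of a given size, and proved it for the sizes $4$ and $5$. We know of no
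reference for arbitrary size, so we give a proof. As in the colourings of
Mubayi \cite{Mu} and of Conlon, Fox, Lee and Sudakov \cite{CFLS}, the elements
are binary strings, and we start from the first position where two strings
differ. Here each pair also selects a short linear hash function, and we arrange
that at least one pair of $V$ selects a function that is injective on $V$.

\subsection{Keys and hash functions}

Let $k\geq 2$ and $n\geq 3$. We set
\begin{equation*}
b:=\lceil\log n\rceil,\qquad \tau:=b^{1/(k-1)},\qquad
T:=\tau^{k-2}\log b=b^{1-1/(k-1)}\log b.
\end{equation*}
For $1\leq i\leq k-2$, let $\ell_i:=\lceil\tau^{k-1-i}\log b\rceil$ and let
$K_i$ be the field with $2^{\ell_i}\geq b$ elements. We fix distinct elements
$\xi_{i,1},\dots,\xi_{i,b}$ of $K_i$. A word $a\in\F_2^b$, padded with zeros,
can be cut into $\lceil b/\ell_i\rceil$ blocks of $\ell_i$ bits, which we read as
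the coefficients of a polynomial $a^{(i)}\in K_i[X]$. The map
$a\mapsto a^{(i)}$ is $\F_2$-linear and injective, and
$\deg a^{(i)}<b/\ell_i\leq\tau^i$.

\begin{definition}
Let $a\in\F_2^b$ be nonzero, and let $\delta(a)$ be the position of its first
nonzero bit. The key of $a$ is the sequence $S(a)=(S_0(a),\dots,S_{k-2}(a))$ of
subsets of $\{1,\dots,b\}$ given by
\begin{equation*}
S_0(a):=\{\delta(a)\},\qquad
S_i(a):=\{j: a^{(i)}(\xi_{i,j})=0\}\quad(1\leq i\leq k-2).
\end{equation*}
For a key $S=(S_0,\dots,S_{k-2})$ and for $v\in\F_2^b$, the hash $h_S(v)$ is the
list of
\begin{enumerate}
\item[(a)] the bits $v_j$, for $j\in S_0\cup\dots\cup S_{k-2}$;
\item[(b)] the values $v^{(i)}(\xi_{i,j})$, for $1\leq i\leq k-2$ and
$j\in S_{i-1}$.
\end{enumerate}
\end{definition}

The map $h_S$ is $\F_2$-linear. Note the shift of index in (b): the $i$-th
polynomial is evaluated on the $(i-1)$-th set.

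\begin{proposition}\label{prop hash}
These objects have the following properties.
\begin{enumerate}
\item[(i)] There are at most $2^{2kT}$ keys, and every hash has at most $3kT$
bits.
\item[(ii)] If $a,a'$ are nonzero and $h_{S(a)}(a')=0$, then
$\delta(a')\notin S_0(a)\cup\dots\cup S_{k-2}(a)$, and
$S_{i-1}(a)\subset S_i(a')$ for $1\leq i\leq k-2$.
\item[(iii)] Every $V\subset\F_2^b$ with $2\leq|V|\leq k$ contains two distinct
words $v,w$ such that $h_{S(v+w)}$ is injective on $V$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The bound on the degrees gives $|S_i(a)|\leq\tau^i\leq\tau^{k-2}$. Hence
there are at most $(b+1)^{(k-1)\tau^{k-2}}\leq 2^{2kT}$ keys. Part (a) of a hash
has at most $kT$ bits. For each $i$, part (b) has at most
$\tau^{i-1}\ell_i\leq 2T$ bits.

(ii) By (a), the bits of $a'$ vanish on the union of the $S_i(a)$, whereas the
bit in position $\delta(a')$ does not. By (b), the $i$-th polynomial of $a'$
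vanishes at $\xi_{i,j}$ for every $j\in S_{i-1}(a)$.

(iii) Let $\Delta$ be the set of sums of two distinct words of $V$. If the
assertion fails, then by linearity, for every $a\in\Delta$ there is
$a'\in\Delta$ with $h_{S(a)}(a')=0$. So we can find
$a_0,\dots,a_{k-1}\in\Delta$ such that $h_{S(a_{j-1})}(a_j)=0$ for
$1\leq j\leq k-1$. Let $0\leq i<j\leq k-1$. The inclusions of (ii) give
\begin{equation*}
\delta(a_i)\in S_0(a_i)\subset S_1(a_{i+1})\subset\dots\subset
S_{j-1-i}(a_{j-1}),
\end{equation*}
where $j-1-i\leq k-2$. By the first part of (ii), $\delta(a_j)$ is not in the
last set. Therefore $\delta(a_0),\dots,\delta(a_{k-1})$ are pairwise distinct,
and the $k$ words $a_0,\dots,a_{k-1}$ are linearly independent. This is
impossible, because $\Delta$ spans a space of dimension at most
$|V|-1\leq k-1$.
\end{proof}

\subsection{The colouring}

\begin{theorem}\label{th colouring}
For $k\geq 2$ and $n\geq 3$, an $n$-element set has a $k$-isolating colouring
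with at most $2^{8kT}$ colours.
\end{theorem}

\begin{proof}
We identify the set with a subset of $\F_2^b$, and we give to the pair $\{v,w\}$
the colour
\begin{equation*}
\big(S,\ \{h_S(v),h_S(w)\}\big),\qquad\text{where } S:=S(v+w).
\end{equation*}
The number of colours is bounded by Proposition \ref{prop hash} (i). Given $V$,
let $\{v,w\}$ be the pair provided by (iii). A pair $\{v',w'\}\subset V$ of the
same colour has the same key $S$ and the same image under $h_S$. Since $h_S$ is
injective on $V$, it is equal to $\{v,w\}$.
\end{proof}

\section{Codes defined by quadratic checks}\label{codes}

\subsection{The syndrome}

We keep the notation $k,b,T$ and apply Theorem \ref{th colouring} to the set of
coordinates of $H_n$. The colours can be identified with distinct nonzero
elements of a field $K$ of order $2^\nu$, with $\nu\leq 9kT$. Let
$\gamma_{vw}\in K$ be the colour of $\{v,w\}$, let $t:=\binom{k}{2}$, and let
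\begin{equation*}
g(\gamma):=(\gamma,\gamma^2,\dots,\gamma^{t})\in K^t\simeq\F_2^{\nu t}.
\end{equation*}
By Vandermonde's determinant, $g$ maps any set of at most $t$ colours to
linearly independent vectors over $K$, hence over $\F_2$.

\begin{definition}
The syndrome of $x\in H_n$ is
\begin{equation*}
\sigma(x):=\Big(\sum_v x_v,\ \sum_{\{v,w\}}x_vx_w\,g(\gamma_{vw})\Big)
\in\F_2^{s},\qquad s:=1+\nu t\leq 5k^3T.
\end{equation*}
\end{definition}

Our codes are the fibres of $\sigma$. The first component of $\sigma$ is a
linear form over $\F_2$, and the other ones are quadratic forms.

\subsection{The number of codewords in a face}

For a set $V$ of coordinates, let $I_V$ be the ideal of $\F_2[X_v: v\in V]$
generated by the squares $X_v^2$, the sum $\sum_{v\in V}X_v$, and the $\nu t$
components of
\begin{equation*}
Q_V:=\sum_{\{v,w\}\subset V}X_vX_w\,g(\gamma_{vw}).
\end{equation*}
Let $B_V$ be the quotient algebra. Setting $X_v=0$ turns the generators of $I_V$
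into those of $I_{V\setminus\{v\}}$, so that
\begin{equation}\label{restriction}
B_V/X_vB_V\simeq B_{V\setminus\{v\}}.
\end{equation}
The next lemma is a form of the classical footprint bound, see \cite{GH}.

\begin{lemma}\label{lem footprint}
A face whose set of free coordinates is $V$ contains at most $\dim B_V$ words
with a given syndrome.
\end{lemma}

\begin{proof}
Let $Z$ be the set of these words, which we may assume to be nonempty. Let
$\Phi_j$ be the space of functions $Z\to\F_2$ given by polynomials of degree at
most $j$ in the free coordinates, with $\Phi_{-1}=0$. Every function on $Z$ is
polynomial, so the graded algebra $G:=\bigoplus_{j\geq 0}\Phi_j/\Phi_{j-1}$ has
dimension $|Z|$. Sending a homogeneous polynomial of degree $j$ to its class in
$\Phi_j/\Phi_{j-1}$ defines a surjective homomorphism
$\F_2[X_v: v\in V]\to G$. Its kernel contains every homogeneous polynomial that
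agrees on $Z$ with a polynomial of smaller degree.

All the generators of $I_V$ are of this kind. Indeed $x_v^2=x_v$, and
$\sum_{v\in V}x_v$ is constant on $Z$. On the face, the quadratic part of
$\sigma$ is the sum of $Q_V$ and of an affine function of the free coordinates,
so $Q_V$ agrees on $Z$ with an affine function. Thus $G$ is a quotient of $B_V$.
\end{proof}

\begin{lemma}\label{lem fibonacci}
If $|V|\leq k$, then $\dim B_V\leq F_{|V|+1}$.
\end{lemma}

\begin{proof}
We use induction on $|V|$. If $|V|\leq 1$, then $B_V=\F_2$. Otherwise some pair
$\{v,w\}\subset V$ has a colour that no other pair of $V$ has. At most $t$
colours occur in $V$, and their images under $g$ are independent. So there is a
linear form $\lambda$ on $\F_2^{\nu t}$ that takes the value $1$ at
$g(\gamma_{vw})$ and vanishes at the images of the other colours occurring in
$V$. Then
\begin{equation*}
X_vX_w=\lambda(Q_V)\in I_V.
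\end{equation*}
Consequently the surjection $B_V\to X_vB_V$ given by multiplication by $X_v$
vanishes on $X_vB_V+X_wB_V$. Applying \eqref{restriction} twice, we see that
$X_vB_V$ is a quotient of $B_{V\setminus\{v,w\}}$. Hence
\begin{align*}
\dim B_V&=\dim(B_V/X_vB_V)+\dim(X_vB_V)\\
&\leq\dim B_{V\setminus\{v\}}+\dim B_{V\setminus\{v,w\}}
\leq F_{|V|}+F_{|V|-1}=F_{|V|+1}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th lower}
Let $n\geq m\geq 3$ and $b=\lceil\log n\rceil$. The space $H_n$ can be
partitioned into at most $2^s$ codes, where
\begin{equation*}
s\leq 5m^3\,b^{1-1/(m-2)}\log b,
\end{equation*}
in such a way that each code $C$ satisfies $d_{F_j}(C)\geq j$ for all
$2\leq j\leq m$. In particular $A_L(n,d,m)\geq 2^{n-s}$ for every $L\geq F_m$.
\end{theorem}

\begin{proof}
Take $k=m-1$ and consider the fibres of $\sigma$. By the two lemmas, each of them
has at most $F_j$ words in every $(j-1)$-face, for $j\leq m$. We apply
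Proposition \ref{prop faces}. The largest fibre has at least $2^{n-s}$ elements.
\end{proof}

\begin{remark}
No random choice enters the construction. For fixed $m$, the map $\sigma$ can be
computed in time polynomial in $n$. To decode $m-1$ erasures, one tries the
$2^{m-1}$ completions of the received word and keeps those with the right
syndrome.
\end{remark}

\section{The threshold and its consequences}\label{threshold}

\subsection{Arbitrary codes}

\begin{theorem}\label{th main}
Let $m\geq 3$ and $L\geq 1$ be fixed. Then $n-\log A_L(n,d,m)=o(\log n)$ if and
only if $L\geq F_m$.
\end{theorem}

\begin{proof}
This is the conjunction of Theorems \ref{th upper} and \ref{th lower}.
\end{proof}

When the redundancy is a small multiple of $\log n$, the optimal generalized
distances are therefore known exactly.

\begin{corollary}\label{cor exact}
Let $L\geq 1$, let $m$ be the largest integer with $F_m\leq L$, and let
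$0<\alpha<1/F_{m-1}$. For $n$ large enough, the largest value of $d_L(C)$ over
the codes $C\subset H_n$ of redundancy at most $\alpha\log n$ is $m$. Over the
linear codes of redundancy at most $\alpha\log n$, it is
$\lfloor\log L\rfloor+2$.
\end{corollary}

\begin{proof}
The value $m$ is reached by Theorem \ref{th lower}, or by the even weight code
if $m=2$. Since $L<F_{m+1}$, Theorem \ref{th upper} shows that
$d_L(C)\geq m+1$ requires a redundancy greater than $(\log n)/F_{m-1}-2$. As
$\alpha<1$, the linear case follows from Proposition \ref{prop linear}.
\end{proof}

As $L$ grows, the ratio of these two distances tends to
$1/\log\frac{1+\sqrt5}{2}=1.440\ldots$

\subsection{Systematic codes}

A systematic code with $n$ information bits and $r$ check bits is the graph
$\{(x,c(x)):x\in H_n\}\subset H_{n+r}$ of a map $c:H_n\to H_r$. Let $r_L(n,m)$ be
the smallest $r$ for which such a code has $d_L\geq m$.

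\begin{theorem}\label{th systematic}
Let $m\geq 3$ and $L\geq 1$ be fixed, and let
$M:=\binom{m-1}{\lfloor (m-1)/2\rfloor}$. As $n\to\infty$:
\begin{enumerate}
\item[(i)] if $L<F_m$, then $r_L(n,m)=\Theta(\log n)$;
\item[(ii)] if $F_m\leq L<M$, then $r_L(n,m)\to\infty$ and
$r_L(n,m)=o(\log n)$;
\item[(iii)] if $L\geq M$, then $r_L(n,m)=O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that every fibre of a map $c_0:H_n\to H_s$ has $d_L\geq m$, and let
$c(x)$ consist of $m$ copies of $c_0(x)$. Words of the graph of $c$ that lie in
one $(m-1)$-face have the same value of $c_0$, and their information parts lie
in one $(m-1)$-face of $H_n$. So there are at most $L$ of them, and
$r_L(n,m)\leq ms$.

The three upper bounds follow by taking for $c_0$, respectively, the syndrome of
a BCH code of minimum distance at least $m$, the map $\sigma$, and the weight
modulo $m$. In the last case, the words of an $(m-1)$-face with a given value of
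$c_0$ all have the same weight, so that there are at most $M$ of them.

The lower bound in (i) is Theorem \ref{th upper} applied in length $n+r$. For
(ii) we use Ramsey's theorem, as Cohen and Shinkar \cite{CS} do for extractors.
Let $r$ be fixed, and colour each set of $\lfloor (m-1)/2\rfloor$ information
positions with the value of $c$ at its characteristic vector. If $n$ is large,
there are $m-1$ positions all of whose subsets of that size have the same
colour. This gives $M>L$ codewords in one $(m-1)$-face.
\end{proof}

\section{Small distances}\label{small}

Table \ref{tab:thresholds} compares the threshold $F_m$ with the threshold for
linear codes and with the bounds of \cite[Theorem 4]{JT} on $\mu(m-1)$. By
Theorem \ref{th upper}, its second row is also a lower bound on $\mu(m-1)$.

\begin{table}[ht]
\begin{tabular}{l|r|r|r|r|r|r|r|r|r|r}
$m$&3&4&5&6&7&8&9&10&11&12\\
\hline
Lower bound of \cite{JT}&2&3&5&7&10&12&18&27&37&55\\
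Threshold $F_m$&\bf 2&\bf 3&\bf 5&\bf 8&\bf 13&\bf 21&\bf 34&\bf 55&\bf 89&\bf 144\\
Upper bound of \cite{JT}&2&3&6&10&20&35&70&126&252&462\\
Threshold for linear codes&2&4&8&16&32&64&128&256&512&1024\\
\hline
\end{tabular}\\[0.3cm]
\caption{List sizes for $m-1$ erasures.}
\label{tab:thresholds}
\end{table}

\begin{proposition}
We have $\mu(5)=8$.
\end{proposition}

\begin{proof}
Only the upper bound remains to be proved. By \cite[Theorem 4 and Section 3]{EIL},
for all $n$ and $w$ there is a set of at least $0.28\binom{n}{w}$ words of
weight $w$ that does not contain the six words of middle weight of any $4$-face.
Let $C$ be the union of these sets over the weights $w$ in one residue class
modulo $6$. For the best class, $|C|\geq 0.04\cdot 2^n$.

The words of $C$ in a $5$-face have the same weight on the free coordinates. If
there are more than five of them, this weight is $2$ or $3$. Their supports, or
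the complements of their supports, then form a graph on five vertices without a
complete subgraph on four vertices. By Tur\'an's theorem it has at most eight
edges.
\end{proof}

For $m=3,4$, the exponent $1/F_{m-2}=1$ of Theorem \ref{th upper} is attained by
shortened extended Hamming codes. It is also attained for $m=5$, when $L=4$.

\begin{proposition}
We have $A_4(n,d,5)=\Theta(2^n/\sqrt n)$.
\end{proposition}

\begin{proof}
The upper bound is Theorem \ref{th upper}. Take an odd prime $p=O(\sqrt n)$ with
$p^2\geq n$, and attach distinct points $\pi_v\in\F_p^2$ to the coordinates.
Write $\pi(x)=(y(x),z(x))$ for the sum of the $\pi_v$ over the support of $x$. We
split $H_n$ into $5p$ classes, according to the weight modulo $5$ and to the
value of $z(x)-y(x)^2$.

If a class has five words in a $4$-face, their supports on the free coordinates
are five edges of the complete graph on four vertices. Four of these words,
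$x_1,x_2,x_3,x_4$, are the consecutive edges of a cycle. Then
$\pi(x_1)+\pi(x_3)=\pi(x_2)+\pi(x_4)$, and $\pi(x_1)$ differs from both
$\pi(x_2)$ and $\pi(x_4)$. On the other hand the four points lie on a parabola
$z=y^2+c$. So the pairs $(y(x_1),y(x_3))$ and $(y(x_2),y(x_4))$ have the same sum
and the same sum of squares. As $p$ is odd, they are equal up to order. This
forces $\pi(x_1)\in\{\pi(x_2),\pi(x_4)\}$, a contradiction.
\end{proof}

For $m\geq 6$ we do not know whether the exponent $1/F_{m-2}$ is the right one
at $L=F_m-1$. At $L=F_m$ the redundancy can be kept bounded for $m\leq 6$. For
$m\geq 7$, we do not know whether the same holds, that is, whether
$\mu(m-1)=F_m$. Theorem \ref{th systematic} shows that a code achieving this
cannot be systematic.

\end{document}
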